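# Doubly uniform regret for online linear regression with floating-point features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with the square loss when neither the features nor the comparator are bounded. A regret bound that depends on neither is called doubly uniform. For arbitrary real features, sublinear bounds of this kind were recently shown to exist only in dimension one. We show that limiting the precision of the features restores them in every dimension, even though the range stays unlimited. Suppose each of the $d$ features has at most $b$ significant bits and an arbitrary exponent, and the labels lie in $[-1,1]$. Then the minimax regret over $T$ trials is
$$(2d^2-d+2)\ln T+O_{d,b}(\ln\ln T),$$
compared with a leading term of $d\ln T$ when the features are known in advance. The same argument gives a self-normalized martingale inequality with no regularizer and with the sharp leading term $2(d^2-d+1)\ln T$.

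## 1. Introduction

In online linear regression an algorithm is shown an instance $x_t\in\mathbb R^d$, predicts $\hat y_t$, and is charged $(y_t-\hat y_t)^2$ once the label $y_t\in[-1,1]$ is known. After $T$ trials its total loss is compared with that of the best linear function $x\mapsto x^\top u$. The difference is the *regret*.

The standard method is the forecaster of Vovk (2001) and Azoury & Warmuth (2001). With regularization parameter $\lambda$, its regret against $u$ is at most
$$\lambda\|u\|^2+d\ln\big(1+T\max_t\|x_t\|^2/\lambda\big).$$
The loss of the best linear function does not depend on the units of the features, but this bound does. When all instances are known in advance, the dependence can be removed and the minimax regret has leading term $d\ln T$ (Gaillard et al., 2019). Gaillard et al. asked whether such a *doubly uniform* bound survives when the instances arrive one at a time. Chen et al. (2026) answered this for arbitrary real instances: the regret is $\Theta(\ln T)$ for $d=1$, and it cannot be sublinear for $d\ge2$.

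An adversary who plays real numbers has two resources, unlimited range and unlimited precision. The negative answer leaves open whether range alone is an obstacle. Range is what scale-invariant methods are meant to handle, since measurements typically carry a few significant digits while their magnitudes are unknown and may vary widely. We therefore ask for the minimax doubly uniform regret when the features are floating-point numbers with a bounded mantissa and an *unbounded* exponent. We know of no earlier sublinear bound for this problem, even with two features whose values are signed powers of two.

**Our contribution.** We determine the minimax regret with its exact leading constant, $2d^2-d+2$. The algorithm has no parameters and knows neither $T$ nor the number of significant bits $b$. Precision enters its bound through an additive $O(d^2b)$ term, which we show is of the right order for $d\ge2$. In every fixed dimension $d\ge 2$, sublinear doubly uniform regret is thus possible if and only if $b=o(T)$.

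We also obtain floating-point versions of two guarantees that are impossible over the reals. One is an unregularized self-normalized martingale bound, again with a sharp constant. The other is a regret bound for Lipschitz losses that depends on the comparator only through its predictions. Our results concern achievable rates, and the algorithm is not practical.

**Related work.** Our starting point is the idea behind the ScInOL$_1$ algorithm of Kempka et al. (2019), which builds on Kotłowski (2017). Because $x_t$ is seen before predicting, an unknown scale can be read from the instance at the moment it starts to matter. Allowing each trial an overhead of order $1/t$ then replaces ratios between feature values by $\ln T$. Those papers track $d$ scales, one per feature. We apply the idea to the scales at which features *cancel* one another, and find that $d^2-d+1$ scales are needed and suffice.

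Uniformity over comparators was proposed by Bartlett et al. (2015). Earlier bounds for sequentially revealed instances depend on extreme eigenvalues of the Gram matrices, or on products of comparator and feature magnitudes (Kotłowski, 2017; Gaillard et al., 2019; Mhammedi & Koolen, 2020; Mayo et al., 2022). These quantities are unbounded even for one-bit features. The positive result of Chen et al. (2026) for $d\ge2$ assumes random instances that are smooth with respect to a fixed base measure.

We borrow several tools. Bases of maximal determinant come from Awerbuch & Kleinberg (2008), and experts indexed by a few trials from Ben-David et al. (2009). Discarding large terms by modular reduction is familiar from floating-point argument reduction (Payne & Hanek, 1983). Gaussian mixtures are used as in Vovk (2001) and Abbasi-Yadkori et al. (2011). The last phase of our main lower bound follows the van Trees argument of Gaillard et al. (2019). Our lower bound on precision is a binary search, similar to that of Maass & Turán (1994) for halfspaces on a grid.

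## 2. Problem Setting

For an integer $b\ge1$ let
$$\mathbb F_b=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^b\}.$$
Each nonzero $x\in\mathbb F_b$ is uniquely $m(x)2^{e(x)}$ with $m(x)$ odd, and we put $m(0)=e(0)=0$. The instances $x_t\in\mathbb F_b^d$ and labels $y_t\in[-1,1]$ are arbitrary. In particular, every entry of every instance has its own exponent. The regret is
$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{u\in\mathbb R^d}\sum_{t=1}^T(y_t-x_t^\top u)^2 .$$
No restriction is placed on the size or the precision of $u$. Let $V_T(d,b)$ be the smallest worst-case regret of any algorithm. Table 1 compares it with the known cases.

| Instances | Minimax regret | Source |
|---|---|---|
| $\mathbb R^d$, known in advance | $(d+o(1))\ln T$ | Gaillard et al. (2019) |
| $\mathbb R$, sequential | $\Theta(\ln T)$ | Chen et al. (2026) |
| $\mathbb R^d$, sequential, $d\ge2$ | $\Theta(T)$ | Chen et al. (2026) |
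| $\mathbb F_b^d$, sequential | $(2d^2-d+2+o(1))\ln T$ | Theorems 3.2 and 4.1 |

*Table 1. Doubly uniform regret for fixed $d$ and $b$.*

The gain of the best comparator over the zero predictor is
$$Q_T=\sum_t y_t^2-\min_u\sum_t(y_t-x_t^\top u)^2=G_T^\top S_T^\dagger G_T,$$
where $G_T=\sum_t y_tx_t$, $S_T=\sum_t x_tx_t^\top$, and $\dagger$ is the pseudoinverse. Least squares is an orthogonal projection, so any minimizer $u$ satisfies $\sum_t(x_t^\top u)^2=Q_T\le\sum_ty_t^2$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_j$ is the $j$-th unit vector, and $C$ is a sufficiently large absolute constant. We write
$$n=d^2-d+1,\qquad \Delta(H)=C\big(d^2b+d^3\ln d+d^2\ln\ln(3H)\big).$$

## 3. A doubly uniform algorithm

**Motivation.** For $d=1$, all that the learner lacks is a suitable unit $2^g$ for the feature. The integer $g$ is unbounded, so naming it directly can take arbitrarily many bits. However, it is irrelevant until some instance comes within a polynomial factor of $2^g$. At that point it can be named by the index of the trial and a small offset, which costs about $\ln T$ nats.

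For $d\ge2$, one unit per feature is not enough. The comparator $u=(1+2^{-k},1)$ predicts $1$ on $x=(2^k,-2^k)$, and $k$ is a new scale unrelated to the size of either weight. The role of the unit is now played by a basis. We will find a matrix $B\in\mathbb F_b^{d\times d}$ with at most $n$ nonzero entries such that $Bu$ and all the vectors $a_t=B^{-\top}x_t$ have moderate size. By Cramer's rule,
$$a_{t,k}=\frac1{\det B}\sum_{\pi}\operatorname{sgn}(\pi)\,x_{t,\pi(k)}\prod_{i\ne k}B_{i,\pi(i)},\tag{1}$$
where $\pi$ ranges over the permutations of $\{1,\dots,d\}$.

Round $\det B$ to a power of two $2^g$. Each term in (1) is then a bounded integer times a power of two. The tiny terms can be neglected. The huge terms are multiples of a large power of two, and the whole sum is moderate, so they disappear when we compute modulo that power. Only the terms in a narrow window remain, and their exponents can be read from $x_t$ as in dimension one. There are many such terms, but their exponents are linear forms in the exponents of $B$ and in $g$. These forms span a space of dimension at most $n$, so $n$ readings suffice for the whole sequence.

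**Codes.** Fix integers $b,h\ge1$, and let $W$ be the least integer with $2^W\ge 32\,d\,d!\,2^{db+h}$. A *code of order $(b,h)$* consists of:

- a $d\times d$ integer matrix $(m_{ij})$ with $|m_{ij}|<2^b$;
- a list of at most $n$ *records* $(\tau,k,\pi,q)$, where $\pi$ is a permutation and the integers $\tau,k,q$ satisfy $1\le\tau\le2^h$, $1\le k\le d$ and $|q|<W$.

The number of such codes is
$$N_{b,h}\le 2^{d^2(b+1)}\big(2^{h+1}d\,d!\,W\big)^n.\tag{2}$$

A code turns the instances into new features $z_t\in\mathbb R^d$ in an online fashion. Let $\theta=((e_{ij}),g)\in\mathbb R^{d^2+1}$ be a vector of unknowns. For each *term* $(k,\pi)$ define
$$M_{k,\pi}=\operatorname{sgn}(\pi)\prod_{i\ne k}m_{i,\pi(i)},\qquad p_{k,\pi}(\theta)=\sum_{i\ne k}e_{i,\pi(i)}-g.$$
The *level* of the term in trial $t$ is $q_{t,k,\pi}(\theta)=e(x_{t,\pi(k)})+p_{k,\pi}(\theta)$. A record $(\tau,k,\pi,q)$ stands for the equation $q_{\tau,k,\pi}(\theta)=q$, which can be written down as soon as $x_\tau$ is seen.

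Let $\Theta_t$ be the solution set of the equations with $\tau\le t$. If it is empty, set $z_t=0$. Otherwise call a term *active* if its level in trial $t$ is constant on $\Theta_t$ with a value in $(-W,W)$, and set
$$z_{t,k}=\Big(\sum_{\pi:\ (k,\pi)\text{ active}}M_{k,\pi}\,m(x_{t,\pi(k)})\,2^{q_{t,k,\pi}}\Big)\bmod 2^W,\tag{3}$$
taking the representative in $[-2^{W-1},2^{W-1})$. Appendix A shows that some code always produces well-scaled features.

**Lemma 3.1.** *Let $x_1,\dots,x_T\in\mathbb F_b^d$, $u\in\mathbb R^d$ and $F=\sum_t(x_t^\top u)^2$, and suppose that $\max\{T,F\}\le2^h$. There are a code of order $(b,h)$ and a vector $v\in[-1,1]^d$ such that*
$$\max_{t\le T}|z_t^\top v-x_t^\top u|\le2^{-h-5},\qquad \sum_{t=1}^T\|z_t\|^2\le81d^2(1+F).$$

**Algorithm.** Give each code $c$ of order $(b,h)$ the weight $\omega_c=1/\big(b(b+1)h(h+1)N_{b,h}\big)$. Over all orders these weights sum to one. We run the Aggregating Algorithm (Vovk, 2001) on pairs of a code and a weight vector. Below, $\operatorname{clip}$ is the projection onto $[-1,1]$.

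> **Algorithm 1**
>
> **Initialize:** $P_1$ is the law of $(c,v)$, where $c\sim\omega$ and $v\sim\mathcal N(0,I_d)$ are independent.
>
> **For** $t=1,2,\dots$
> 1. Observe $x_t$ and compute $z_t^c$ from (3) for each code $c$.
> 2. Let $\gamma_t(y)=-2\ln\mathbb E_{P_t}\exp\big(-\tfrac12(y-\operatorname{clip}(v^\top z_t^c))^2\big)$.
> 3. Predict $\hat y_t=(\gamma_t(-1)-\gamma_t(1))/4$ and observe $y_t$.
> 4. Multiply $P_t$ by $\exp\big(-\tfrac12(y_t-v^\top z_t^c)^2\big)$ and normalize to get $P_{t+1}$.

The analysis uses the potential
$$\Psi_t=\mathbb E_{P_1}\exp\Big(\sum_{\tau\le t}\big(y_\tau\,v^\top z_\tau^c-\tfrac12(v^\top z_\tau^c)^2\big)\Big),\qquad\Psi_0=1.$$
The algorithm gains at least $2\ln\Psi_T$ over the zero predictor. Lemma 3.1 shows that this is close to $Q_T$, the gain of the best comparator.

**Theorem 3.2.** *For all $b,T\ge1$, all $x_t\in\mathbb F_b^d$ and all $y_t\in[-1,1]$, Algorithm 1 satisfies*
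$$R_T\le2n\ln T+d\ln(1+Q_T)+\Delta(T)\le(2d^2-d+2)\ln T+\Delta(T)+d.$$

**Self-normalized martingales.** When the labels are noise, $\Psi_t$ is a supermartingale, and the same comparison bounds $Q_T$ itself. For real instances and $d\ge2$, $\mathbb E Q_T$ can grow linearly (Chen et al., 2026).

**Theorem 3.3.** *Let $(\mathcal F_t)$ be a filtration and let $x_t\in\mathbb F_b^d$ be $\mathcal F_{t-1}$-measurable. Let $y_t\in\mathbb R$ be $\mathcal F_t$-measurable with $\mathbb E[e^{\lambda y_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all $\lambda$. Put $H_T=\max\{T,\sum_{t\le T}y_t^2\}$. With probability at least $1-\delta$, simultaneously for all $T$,*
$$Q_T-d\ln(1+Q_T)\le2n\ln H_T+2\ln(1/\delta)+\Delta(H_T).$$
*If also $|y_t|\le1$, then $\mathbb E Q_T\le2n\ln T+O_{d,b}(\ln\ln T)$.*

**Lipschitz losses.** Let $\|u\|_{S_T}^2=\sum_t(x_t^\top u)^2$. For real instances and $d\ge2$, Kotłowski (2017) showed that convex 1-Lipschitz losses can force regret $\|u\|_{S_T}\sqrt{T/2}$. Running ScInOL$_1$ on the features of all codes replaces $\sqrt T$ by $\ln T$.

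**Theorem 3.4.** *Given $b$ and $T$, there is an algorithm whose regret against every $u\in\mathbb R^d$, for any convex 1-Lipschitz losses and any instances in $\mathbb F_b^d$, is at most*
$$1+\ln T+Cd^{3/2}\|u\|_{S_T}\Big(\ln(1+\|u\|_{S_T})+d^2(b+\ln T+d\ln d)\Big).$$

Appendix B proves these three theorems.

## 4. Lower bounds

Theorem 3.2 charges $2\ln T$ for each of the $n$ scales and $\ln T$ for each of the $d$ weights. An adversary can collect all of these charges on one sequence.

To collect $2\ln T$, it presents short blocks of random labels along a fixed direction, multiplying the instance by a large factor after each block. It stops at the first block whose labels are unusually biased. A comparator can fit that block while predicting almost zero on the earlier ones. The first $d$ such searches fix the sizes of the weights. The adversary then builds $d-1$ cancelling combinations of features, adding one feature at a time and searching for the size of each new residual. This gives $d+(d-1)^2=n$ searches. Finally it makes the learner estimate $d$ real parameters.

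**Theorem 4.1.** *For every $d\ge1$, as $T\to\infty$,*
$$V_T(d,1)\ge(2d^2-d+2)\ln T-O_d(\ln\ln T).$$
*There is also a predictable sequence in $\mathbb F_1^d$, with independent uniform signs as labels, for which $\mathbb EQ_T\ge2n\ln T-O_d(\ln\ln T)$.*

The proof is in Appendix C. Since $\mathbb F_1\subseteq\mathbb F_b$, the leading constants in Theorems 3.2 and 3.3 are exact for every $d$ and $b$. Appendix D shows that the $d^2b$ term is needed as well.

**Theorem 4.2.** *For all $d\ge2$ and $b,T\ge1$, we have $V_T(d,b)\ge\frac89\min\{T,\ d^2b/9\}$.*

The zero predictor has regret at most $T$. For fixed $d\ge2$ and large $T$ we therefore have, uniformly in $b$,
$$V_T(d,b)=\Theta_d\big(\min\{T,\ b+\ln T\}\big).$$

## 5. Conclusions and future work

Logarithmic doubly uniform regret is achievable in every dimension once the features have bounded precision, however far their magnitudes range. Not knowing the instances in advance costs exactly $2(d^2-d+1)\ln T$ to leading order. The lower bound uses exponents of size $O(T)$, which take only $O(\ln T)$ bits to write. It does not apply if the exponents stay in a fixed interval as $T$ grows.

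Two questions remain. We do not know whether the $d^3\ln d$ term in $\Delta$, which pays for naming permutations, is necessary. We also do not know whether comparable regret can be achieved in time polynomial in $d$. Algorithm 1 mixes countably many codes, and still needs more than $T^n$ of them when $b$ and $T$ are given.

## A. Proof of Lemma 3.1

We begin by choosing the basis.

**Lemma A.1.** *Let $u\ne0$ and $x_1,\dots,x_T\in\mathbb F_b^d$, and let $s_t>0$ satisfy $s_t\ge|x_t^\top u|$. There is an invertible $B\in\mathbb F_b^{d\times d}$ with at most $n$ nonzero entries such that $Bu\in[-1,1]^d$ and $\|B^{-\top}x_t\|\le2\sqrt5\,d\,s_t$ for all $t$.*

*Proof.* Let $\mathcal R$ consist of the vectors $x_t/2^{\lceil\log_2s_t\rceil}$ together with the $d$ unit vectors, the latter multiplied by a sufficiently small power of two. Then $\mathcal R\subset\mathbb F_b^d$ is finite and spans $\mathbb R^d$, and $|r^\top u|\le1$ for all $r\in\mathcal R$.

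Choose $j$ with $u_j\ne0$, and let $r_0$ be $\mathbf 1_j$ times the power of two for which $\frac12<|r_0^\top u|\le1$. Among matrices with first row $r_0$ and other rows in $\mathcal R$, let $B$ maximize $|\det B|$. It is invertible, has at most $1+d(d-1)=n$ nonzero entries, and satisfies $Bu\in[-1,1]^d$.

Write $r\in\mathcal R$ as $B^\top\alpha$. Replacing row $k\ge2$ by $r$ multiplies the determinant by $\alpha_k$, so $|\alpha_k|\le1$. From $r^\top u=\alpha^\top Bu$ we then get $|\alpha_1|/2\le1+(d-1)$. Hence $\|\alpha\|^2\le4d^2+d-1\le5d^2$. The claim follows because $2^{\lceil\log_2s_t\rceil}<2s_t$. ∎

*Proof of Lemma 3.1.* If $u=0$, take $v=0$ and a code with no records. Every level involves $g$, so no term is active and $z_t=0$. From now on let $u\ne0$.

**The target features.** Apply Lemma A.1 with $s_t=\max\{|x_t^\top u|,2^{-h}\}$. Note that $s_t\le2^h$ and $\sum_ts_t^2\le F+1$. Write $\det B=\beta2^{g^*}$ with $g^*\in\mathbb Z$ and $1\le|\beta|<2$, and set
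$$\bar a_t=\beta B^{-\top}x_t,\qquad v=Bu/\beta\in[-1,1]^d.$$
Then $\bar a_t^\top v=x_t^\top u$ and $\|\bar a_t\|\le4\sqrt5\,d\,s_t$. Take $m_{ij}=m(B_{ij})$ as the matrix of the code, and let $\theta^*=((e(B_{ij})),g^*)$. Equation (1) becomes
$$\bar a_{t,k}=\sum_\pi M_{k,\pi}\,m(x_{t,\pi(k)})\,2^{q_{t,k,\pi}(\theta^*)}.\tag{4}$$
All levels at $\theta^*$ are integers.

**The records.** Go through $t=1,\dots,T$, and within each trial through the terms with $M_{k,\pi}\ne0$ and $|q_{t,k,\pi}(\theta^*)|<W$. Whenever the form $p_{k,\pi}$ is outside the linear span of the forms recorded so far, append the record $(t,k,\pi,q_{t,k,\pi}(\theta^*))$.

The recorded forms are linearly independent. Since $M_{k,\pi}\neq0$, they involve only $g$ and those $e_{ij}$ with $B_{ij}\ne0$, which makes at most $n+1$ variables. They also all vanish at the nonzero point where these $e_{ij}$ equal $1$ and $g=d-1$. So there are at most $n$ records, and we have a valid code.

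By construction $\theta^*\in\Theta_t$ for every $t$. A form in the span of those recorded up to trial $t$ is constant on $\Theta_t$. Therefore a term with $M_{k,\pi}\ne0$ is active in trial $t$ exactly when $|q_{t,k,\pi}(\theta^*)|<W$, and in that case (3) uses its level at $\theta^*$.

**The omitted terms.** In (4), terms of level at least $W$ are integer multiples of $2^W$. Let $\epsilon_{t,k}$ be the sum of the terms of level at most $-W$. Then
$$|\epsilon_{t,k}|\le d!\,2^{db-W}\le2^{-h-5}/d.$$
The sum in (3) is congruent to $\bar a_{t,k}-\epsilon_{t,k}$ modulo $2^W$. Moreover,
$$\|\bar a_t-\epsilon_t\|\le4\sqrt5\,d\,s_t+s_t/32\le9d\,s_t<2^{W-1}.$$
The reduction in (3) thus returns exactly $z_t=\bar a_t-\epsilon_t$. It follows that $|z_t^\top v-x_t^\top u|=|\epsilon_t^\top v|\le2^{-h-5}$ and $\sum_t\|z_t\|^2\le81d^2(1+F)$. ∎

## B. Proofs of Theorems 3.2–3.4

The potential is always finite, since $\Psi_t\le\exp(\frac12\sum_{\tau\le t}y_\tau^2)$. The next lemma bounds it from below.

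**Lemma B.1.** *For instances in $\mathbb F_b^d$, arbitrary real labels, and $H=\max\{T,\sum_{t\le T}y_t^2\}$,*
$$2\ln\Psi_T\ge Q_T-d\ln(1+Q_T)-2n\ln H-\Delta(H).$$

*Proof.* Let $h=\lfloor\log_2H\rfloor+1$, so that $H<2^h\le2H$. Apply Lemma 3.1 to a least squares solution $u$, for which $F=Q_T\le H$. Let $c$, $z_t$ and $v$ be the resulting code, features and weight vector.

By the Cauchy–Schwarz inequality, $\sum_t|y_t-x_t^\top u|\le(T\sum_ty_t^2)^{1/2}\le2^h$. Hence
$$\sum_t(y_t-z_t^\top v)^2\le\sum_t(y_t-x_t^\top u)^2+2^{-4}+T4^{-h-5}\le\sum_ty_t^2-Q_T+1.$$
Keep only the code $c$ in $\Psi_T$ and evaluate the Gaussian integral. With $A=\sum_tz_tz_t^\top$ this gives
$$2\ln\Psi_T\ge2\ln\omega_c-\ln\det(I+A)+\max_{v'}\Big\{\sum_t\big(y_t^2-(y_t-z_t^\top v')^2\big)-\|v'\|^2\Big\}.$$
Taking $v'=v$ shows that the maximum is at least $Q_T-1-d$. By the inequality of arithmetic and geometric means,
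$$\ln\det(I+A)\le d\ln(1+\operatorname{tr}A/d)\le d\ln(82d)+d\ln(1+Q_T).$$
Finally, (2) gives
$$\ln(1/\omega_c)\le n\ln H+n\ln(4d\,d!\,W)+d^2(b+1)\ln2+2\ln\big((b+1)(h+1)\big).$$
Since $n\le d^2$ and $W\le db+h+\log_2(d\,d!)+6$, all remaining terms are absorbed by $\Delta(H)$. ∎

*Proof of Theorem 3.2.* We use the mixability of the square loss (Vovk, 2001). For any random $f\in[-1,1]$ and $\gamma(y)=-2\ln\mathbb Ee^{-(y-f)^2/2}$, the prediction $\hat y=(\gamma(-1)-\gamma(1))/4$ satisfies $(y-\hat y)^2\le\gamma(y)$ for all $y\in[-1,1]$. Clipping cannot increase the loss, so
$$(y_t-\hat y_t)^2\le-2\ln\mathbb E_{P_t}e^{-(y_t-v^\top z_t^c)^2/2}=y_t^2-2\ln(\Psi_t/\Psi_{t-1}).$$
Summing gives $R_T\le Q_T-2\ln\Psi_T$. Lemma B.1 with $H=T$ proves the first inequality of the theorem. The second follows from $Q_T\le T$ and $2n+d=2d^2-d+2$. ∎

*Proof of Theorem 3.3.* Each $z_t^c$ is a function of $x_1,\dots,x_t$ and is therefore predictable. So $\Psi_t$ is a mixture of nonnegative supermartingales starting at $1$. By Ville's inequality, $\sup_T\Psi_T\le1/\delta$ with probability at least $1-\delta$, and Lemma B.1 gives the first claim.

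If $|y_t|\le1$, then $H_T=T$. Take expectations in Lemma B.1 and apply Jensen's inequality to both logarithms:
$$\mathbb EQ_T\le2n\ln T+d\ln(1+\mathbb EQ_T)+\Delta(T).$$
Using $Q_T\le T$ on the right shows that $\mathbb EQ_T=O_{d,b}(\ln T)$. Substituting this back proves the second claim. ∎

*Proof of Theorem 3.4.* We use Theorem 3.1 of Kempka et al. (2019). For convex 1-Lipschitz losses and features $\zeta_t\in\mathbb R^D$, the regret of ScInOL$_1$ with parameter $\epsilon$ against any $w\in\mathbb R^D$ is at most
$$\sum_{i=1}^D\Big(2|w_i|\hat S_i\ln\big(1+2|w_i|\hat S_iT/\epsilon\big)+\epsilon(1+\ln T)\Big),$$
with quantities $\hat S_i\ge0$ that satisfy $\hat S_i^2\le2\sum_t\zeta_{t,i}^2$.

Let $h=\lfloor\log_2T\rfloor+1$. Form $\zeta_t$ by concatenating $z_t^c$ over all codes of order $(b,h)$, so that $D=dN_{b,h}$, and take $\epsilon=1/D$. Put $U=\|u\|_{S_T}$. If $U=0$, compare with $w=0$.

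Otherwise apply Lemma 3.1 to $u/U$, for which $F=1$. Let $w$ equal $Uv$ on the block of the resulting code and zero elsewhere. On that block $\sum_i\hat S_i^2\le324d^2$, so $\hat S_i\le18d$ and $\sum_i\hat S_i\le18d^{3/2}$. The total losses of $w$ and $u$ differ by at most $U/32$. The regret against $u$ is therefore at most
$$36d^{3/2}U\ln(1+36dUTD)+1+\ln T+U/32,$$
and (2) completes the proof. ∎

## C. Proof of Theorem 4.1

Fix $d$ and let $T$ be large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$. Put $L=\ln T$, and choose powers of two $\mu$ and $\rho$ with $\frac1{4L}<\mu^2\le\frac1L$ and $\frac1{2T}<\rho\le\frac1T$. Set
$$K=\big\lfloor(2L-12\ln L)/\mu^2\big\rfloor=\Theta(L^2),\qquad J=\lfloor T/(2nK)\rfloor.$$

**Searches.** A *search along* $s\in\mathbb F_1^d$ consists of $J$ blocks of $K$ trials, with independent uniform signs as labels. A block is *good* if its labels sum to at least $\mu K$. Let $j^*$ be the index of the first good block, or $J$ if there is none. Block $j\le j^*$ uses the instance $\mu\rho^{-j}s$, and later blocks use $0$. Each instance depends only on earlier labels. The search *returns* the vector $s/\sigma$, where $\sigma=\rho^{j^*}\le\rho$.

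**Lemma C.1.** *The probability that a search has no good block is at most $1/T$.*

*Proof.* Write $\lceil K(1+\mu)/2\rceil=K(1+\nu)/2$, so that $\mu\le\nu\le\mu+2/K$. By the standard entropy bound on binomial coefficients, a block has exactly this many positive labels with probability at least $e^{-K\phi(\nu)}/(K+1)$. Here $\phi(\nu)$ is the relative entropy of a sign with mean $\nu$ with respect to a uniform sign:
$$\phi(\nu)=\sum_{i\ge1}\frac{\nu^{2i}}{2i(2i-1)}\le\frac{\nu^2}2+\nu^4.$$
Thus $K\phi(\nu)\le K\mu^2/2+O(1)\le L-6\ln L+O(1)$. Each block is therefore good with probability $\Omega(L^4/T)$, independently of the others. As $J=\Omega(T/L^2)$, the failure probability is $e^{-\Omega(L^2)}\le1/T$. ∎

**Phase 1.** For $j=1,\dots,d$, search along $\mathbf 1_j$ and call the returned vector $w_j$.

**Phase 2.** For each $i=2,\dots,d$, let $j_1=1,j_2,\dots,j_{d-1}$ list the indices other than $i$, and set $r_{i,0}=w_i$. For $l=1,\dots,d-1$, search along $r_{i,l-1}-w_{j_l}$ and call the returned vector $r_{i,l}$. The vectors $r_{i,l-1}$ and $w_{j_l}$ have disjoint supports, so their difference lies in $\mathbb F_1^d$. By construction,
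$$r_{i,l-1}=w_{j_l}+\sigma_{i,l}\,r_{i,l},\qquad 0<\sigma_{i,l}\le\rho.\tag{5}$$
The two phases contain $n$ searches and at most $T/2$ trials. Let $B$ be the matrix with rows $B_1=w_1$ and $B_i=r_{i,d-1}$ for $i\ge2$. The next lemma shows that one comparator fits all the searches.

**Lemma C.2.** *The matrix $B$ is invertible. If $Bu\in[1-\mu,1+\mu]^d$, then each of the $n$ returned vectors $r$ satisfies $|r^\top u-1|\le\mu+8\rho$.*

*Proof.* Take any $u$, put $v=Bu$, and let $\Gamma$ be the largest value of $|r^\top u|$ over the returned vectors. We have $w_1^\top u=v_1$ and $r_{i,d-1}^\top u=v_i$. Equation (5) with $l=1$ gives $|w_i^\top u-v_1|\le\rho\Gamma$ for $i\ge2$. Using (5) again gives $|r_{i,l}^\top u-v_1|\le2\rho\Gamma$ for $1\le l\le d-2$.

Thus every $r^\top u$ is within $2\rho\Gamma$ of a coordinate of $v$. Hence $\Gamma\le\|v\|_\infty+2\rho\Gamma$, and so $\Gamma\le2\|v\|_\infty$. If $v=0$, then $w_j^\top u=0$ for all $j$, so $u=0$. This proves invertibility. If $v\in[1-\mu,1+\mu]^d$, then $\Gamma\le4$, which gives the second claim. ∎

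**Phase 3.** Draw $\eta_1,\dots,\eta_d$ independently of each other and of the past, with density proportional to $\cos^2\big(\pi(\eta-\mu)/(2\mu^2)\big)$ on $[\mu-\mu^2,\mu+\mu^2]$. For each $k$, play $T'=\lfloor T/(2d)\rfloor$ trials with instance $\mu B_k$. Given the $\eta_k$, the labels in these trials are independent signs with mean $\eta_k$. Fill any remaining trials with $x_t=0$ and $y_t=0$.

*Proof of Theorem 4.1.* Fix any algorithm. We bound its expected regret against $u=B^{-1}(\eta_1,\dots,\eta_d)^\top/\mu$, to which Lemma C.2 applies.

In Phases 1 and 2 each label is a fresh uniform sign, so the algorithm has expected loss at least $1$ per trial. Its expected regret in these phases is thus at least the comparator's expected gain $\sum_t\big(1-(y_t-x_t^\top u)^2\big)$.

Consider a search returning $r$, and put $\kappa=r^\top u$, so that $|\kappa-1|\le2\mu$. On block $j^*$ the comparator predicts $\mu\kappa$. If that block is good, the gain on it is at least
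$$2\mu\kappa\cdot\mu K-K\mu^2\kappa^2=K\mu^2\big(1-(\kappa-1)^2\big)\ge2L-O(\ln L).$$
Otherwise the gain on it is at least $-3K$, and by Lemma C.1 this case has probability at most $1/T$. On every other trial of the search the prediction is at most $\mu\rho\kappa\le\rho$ in absolute value, so the gain is at least $-3\rho$. The expected gain over all $n$ searches is therefore at least
$$2nL-O(\ln L).\tag{6}$$
Replacing Phase 3 by zero instances with uniform signs as labels already proves the claim about $\mathbb EQ_T$.

In a trial of Phase 3 with instance $\mu B_k$, the comparator predicts $\eta_k$, and the expected regret is $\mathbb E(\hat y_t-\eta_k)^2$. Suppose $s$ labels with mean $\eta_k$ have been seen. The rest of the history is independent of these labels and of $\eta_k$.

The van Trees inequality (Gill & Levit, 1995) states that, for a smooth prior vanishing at the ends of its support, the mean squared error of any estimator is at least the reciprocal of the sum of the prior's Fisher information and the sample's expected Fisher information. Our prior has information $\pi^2/\mu^4$, and each label has information $1/(1-\eta_k^2)\le1/(1-4\mu^2)$. The $T'$ trials for index $k$ thus contribute at least
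$$\sum_{s=0}^{T'-1}\frac{1-4\mu^2}{s+\pi^2/\mu^4}\ge(1-4/L)\ln\big(1+T'\mu^4/\pi^2\big)=L-O(\ln L).$$
Adding these $d$ contributions to (6) gives expected regret at least $(2n+d)L-O(\ln L)$. Some realization of the sequence has at least this much regret. ∎

## D. Proof of Theorem 4.2

Let $a=\lfloor d/2\rfloor$ and $\ell=\lfloor ab/2\rfloor+1$. The comparator has $u_1=\dots=u_a=1$. For each coordinate $k>a$, draw fresh uniform signs $\xi_1,\dots,\xi_\ell$ and set $u_k=\sum_{r=1}^\ell\xi_r4^{-r}$. We spend $\ell$ trials on this coordinate.

Before the $s$-th of them, form the integer $Z_s=\sum_{r<s}\xi_r4^{s-1-r}$, which satisfies $|Z_s|<4^{s-1}\le2^{ab}$. Expanding $|Z_s|$ in base $2^b$ writes $Z_s=Z_{s,1}+\dots+Z_{s,a}$ with every $Z_{s,j}\in\mathbb F_b$. Present the instance
$$x=4^s\,\mathbf 1_k-4\sum_{j\le a}Z_{s,j}\,\mathbf 1_j\ \in\ \mathbb F_b^d$$
with label $\xi_s$.

The instance depends only on earlier labels, so any algorithm has expected loss at least $1$. The comparator predicts $\sum_{r\ge s}\xi_r4^{s-r}$, which is within $1/3$ of $\xi_s$. Each trial thus contributes at least $8/9$ to the expected regret. The number of trials available is
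$$(d-a)\ell\ge\lfloor d^2/4\rfloor\,b/2\ge d^2b/9.$$
Truncating the sequence at $T$ trials, or padding it with zero instances and labels, gives the stated bound. ∎
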